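\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,tabularx}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Parametric Submodular Function Minimization is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a submodular function on $n$ elements, and let $d\in\R^n$. Line search in the extended polymatroid $P(f)$ is governed by the concave envelope $g(\lambda)=\min_S f(S)-\lambda d(S)$. For $d\ge 0$ the minimizers are nested, and $g$ has at most $n$ breakpoints. We ask what structure $g$ retains when $d$ has mixed signs, and show that it retains almost none.

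Every non-positive concave piecewise linear function on a bounded interval, with $L$-bit integer slopes and intercepts, is exactly the envelope of a submodular function on $L^{O(1)}$ elements. This holds although the function may have exponentially many, arbitrarily placed breakpoints. For real intercepts, we determine the smallest ground set up to a polynomial: the only obstruction is the number of distance scales among the breakpoints. It follows that every convex polygon with $L$-bit integer vertices is a plane section of an extended polymatroid of dimension $L^{O(1)}$. In contrast, three-dimensional sections can require dimension $2^{\Omega(L)}$. We also show that searching along a parabola instead of a line takes exponentially many value queries.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords}} Submodular optimization; Parametric minimization; Sections of polyhedra}

\section{Introduction}
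Let $E=[n]$, and let $f:2^E\to\R$ be submodular with $f(\emptyset)=0$. With the usual notation $x(S)=\sum_{e\in S}x_e$, its extended polymatroid is
\[
P(f)\coloneqq\{x\in\R^n : x(S)\le f(S)\ \text{ for all } S\subseteq E\}.
\]
The line search problem asks how far one can travel along a direction $d$ before leaving $P(f)$. The answer is determined by the \emph{envelope}
\begin{equation}\label{eq:envelope}
g(\lambda)=\min_{S\subseteq E}\ f(S)-\lambda\, d(S).
\end{equation}
This function is concave, piecewise linear and non-positive, and it vanishes exactly when $\lambda d\in P(f)$. Bisection and the discrete Newton method see an instance only through the values and slopes of $g$.

Gupta and Zhu \cite{gz} point out that the structure available for $d\ge0$ is lost for general directions, and they raise the question of how many breakpoints $g$ can have. We answer the broader question behind it: \emph{which concave functions are envelopes of submodular functions on a small ground set?}

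\subsection{Related Work}
For $d\ge 0$, the minimizers in \eqref{eq:envelope} can be chosen to form a chain \cite{topkis}. A function with $N$ breakpoints then needs at least $N$ elements. The fast parametric algorithms rely on this chain \cite{fi}.

For general $d$, line search is still strongly polynomial \cite{nagano}, and \cite{gz} gives a weakly polynomial algorithm based on cutting planes. Goemans, Gupta and Jaillet \cite{ggj} proved that the discrete Newton method takes $O(n^2)$ iterations. Their proof uses a constraint that submodularity places on $g$: a geometrically increasing sequence of values of a non-negative submodular function has length $O(n^2)$.

Superpolynomially many breakpoints are known to occur, going back to Carstensen's parametric minimum cut example \cite{carstensen}; see \cite{alm} for two monotone parameters. Such constructions produce particular functions. For a \emph{prescribed} function, we know of no earlier bound that improves on one element per breakpoint.

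The analogous question for linear programs concerns extended formulations of polygons. A regular $N$-gon has a formulation with $O(\log N)$ inequalities \cite{btn,frt}. However, Fiorini, Rothvo\ss\ and Tiwary \cite{frt} showed that some $N$-gons with $O(\log N)$-bit vertices need $\Omega(\sqrt{N/\log N})$ inequalities.

\subsection{Contribution}
Let $g\le 0$ be concave and piecewise linear on a compact interval. Let $n(g)$ be the least size of a ground set for which \eqref{eq:envelope} holds on this interval, for some $f$ and $d$. For a finite set $A\subset\R$, define its \emph{number of scales} as
\[
s(A)\coloneqq\max_{t\in A}\ \bigl|\{\lfloor\log_2|t'-t|\rfloor : t'\in A\setminus\{t\}\}\bigr|,\qquad s(\emptyset)\coloneqq0.
\]
Write $s(g)$ for the number of scales of the breakpoints of $g$. Our main result (Theorem \ref{thm:main}) is that if the slopes of $g$ are integers of absolute value at most $2^L$, then
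\[
\Omega\bigl(\sqrt{s(g)/L}\bigr)\ \le\ n(g)\ \le\ (L+s(g))^{O(1)}.
\]
The lower bound follows quickly from \cite{ggj}. The upper bound says that, up to a polynomial, their constraint is the \emph{only} one. If the intercepts are also $L$-bit integers, then $s(g)=O(L)$, and $L^{O(1)}$ elements always suffice. Thus any behavior that a root-finding method shows on such a concave function also occurs in a submodular line search of polynomial dimension.

Geometrically, every convex polygon with $L$-bit integer vertices is a plane section of some $P(f)$ in dimension $L^{O(1)}$ (Theorem \ref{thm:polygon}). The corresponding statement for three-dimensional polytopes is false (Theorem \ref{thm:three}). Table \ref{tab} compares these results with earlier ones.

\begin{table}[t]
\centering\footnotesize
\caption{Sizes of exact representations. Here $N$ is the number of breakpoints or edges, and $L$ is the bit length of the data. The number $N$ can be exponential in $L$.}
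\label{tab}
\begin{tabularx}{\textwidth}{|l|X|X|l|}
\hline
\textbf{Reference} & \textbf{Object} & \textbf{Represented by} & \textbf{Size}\\\hline
Topkis \cite{topkis} & any function & envelope with $d\ge0$ & $\ge N$\\\hline
Carstensen \cite{carstensen} & one family of functions & parametric minimum cut & $\log^{O(1)}N$\\\hline
Ben-Tal, Nemirovski \cite{btn} & regular polygons & linear program & $O(\log N)$\\\hline
Fiorini et al.\ \cite{frt} & worst $L$-bit polygon & linear program & $2^{\Omega(L)}$\\\hline
\textbf{This work} & every $L$-bit function & envelope with general $d$ & $L^{O(1)}$\\\hline
\textbf{This work} & every $L$-bit polygon & section of $P(f)$ & $L^{O(1)}$\\\hline
\textbf{This work} & worst $L$-bit 3-polytope & section of $P(f)$ & $2^{\Omega(L)}$\\\hline
\end{tabularx}
\end{table}

In our construction, a set encodes a path in a search tree over the breakpoints. The cost of a path is not submodular. We therefore keep two oppositely ordered copies of the path, a device from roof duality \cite{hhs,kolmogorov}, and define a submodular function that is correct when the copies agree. When they disagree, the function underestimates the cost. We pay for this error with heavy breakpoints, called guards, at both ends of every subtree. A general function has no such guards, but we show that it is a minimum of sums of polynomially many functions that do.

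Section \ref{sec:toy} illustrates the use of two copies on a toy example, which also shows that search along a parabola is intractable. Section \ref{sec:trees} treats guarded trees, and Section \ref{sec:general} reduces general functions to them. Section \ref{sec:sections} applies the result to sections of $P(f)$.

\section{Preliminaries}
A \emph{ring family} is a nonempty family of sets closed under union and intersection. Submodular functions on ring families need not vanish at $\emptyset$. We use the standard fact that the negative of a product of indicators $\ind{e\in S}$ is submodular in $S$. The same holds for a product of indicators $\ind{e\notin S}$.

A \emph{representation of size $n$} of a function $g:\R^k\to\R$ consists of a ring family $\mathcal D$ on an $n$-element set $E$, a submodular $f:\mathcal D\to\R$, an offset $d_\emptyset\in\R^k$, and vectors $d_e\in\R^k$ for $e\in E$, such that
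\[
g(\lambda)=\min_{S\in\mathcal D}\ f(S)-\langle\lambda,\,d_\emptyset+d(S)\rangle\qquad\text{for all }\lambda\in\R^k.
\]
After deleting the elements that lie in all or in none of the sets, we may assume that $\emptyset,E\in\mathcal D$. Affine functions have representations of size $0$.

\begin{lemma}\label{lem:closure}
Let $g_1,g_2$ have representations of sizes $n_1,n_2$.
\begin{enumerate}
\item[(a)] $g_1+g_2$ has a representation of size $n_1+n_2$.
\item[(b)] $\min(g_1,g_2)$ has a representation of size $n_1+n_2+1$.
\item[(c)] For every bounded $\Lambda\subset\R^k$, there are a submodular $\bar f:2^{[n_1+1]}\to\R$ with $\bar f(\emptyset)=0$ and vectors $d_e$ such that $\min(0,g_1(\lambda))=\min_S \bar f(S)-\langle\lambda,d(S)\rangle$ on $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take disjoint ground sets $E_1,E_2$. For (a), add the two representations.

For (b), introduce a new element $e_0$. Give each $S\in\mathcal D_1$ the value $f_1(S)$, and give $E_1\cup\{e_0\}\cup S$ the value $f_2(S)$ for each $S\in\mathcal D_2$. Two sets of different kinds are nested, so this is a submodular function on a ring family. Keep the first offset, and choose $d_{e_0}$ so that $d_\emptyset+d(E_1\cup\{e_0\})$ equals the second offset.

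For (c), part (b) represents $\min(0,g_1)$ with $f(\emptyset)=0$ and zero offset. We extend $f$ in the standard way \cite{schrijver}. Let $\bar S$ be the smallest member of $\mathcal D$ containing $S$, and put $\bar f(S)=f(\bar S)+C|\bar S|-C|S|$. For large $C$, the function $f+C|\cdot|$ is nondecreasing on $\mathcal D$. Since $\overline{S\cup T}=\bar S\cup\bar T$ and $\overline{S\cap T}\subseteq\bar S\cap\bar T$, the function $\bar f$ is submodular. If also $C\ge|\langle\lambda,d_e\rangle|$ for all $e$ and all $\lambda\in\Lambda$, then $S$ is never better than $\bar S$.
\end{proof}

It is convenient to describe a concave function by its breakpoints. All \emph{measures} below are non-negative and consist of finitely many atoms on $\R$. For a measure $\nu$, let
\[
g_\nu(\lambda)\coloneqq\int\min(0,t-\lambda)\,d\nu(t).
\]
Every concave piecewise linear function is an affine function plus some $g_\nu$. The atoms of $\nu$ are the breakpoints, and their masses are the drops in slope. For a single atom, $g_\nu$ has a representation of size $1$. For any sub-measure $\pi\le\nu$ we have
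\begin{equation}\label{eq:excess}
\int(t-\lambda)\,d\pi-g_\nu(\lambda)=\int(t-\lambda)_+\,d\pi+\int(\lambda-t)_+\,d(\nu-\pi)\ \ge\ 0 .
\end{equation}
We call this quantity the \emph{excess} of $\pi$. It charges for mass taken to the right of $\lambda$, and for mass omitted to the left of $\lambda$.

\section{An envelope tangent to a parabola}\label{sec:toy}
For $x\in\{0,1\}^k$, let $T(x)=\sum_{i=0}^{k-1}4^ix_i$. The function $T(x)^2$ is not submodular, so we add a second copy $y$ of $x$ with the opposite order. Identify $(x,y)$ with the disjoint union $S=\{i:x_i=1\}\sqcup\{i:y_i=0\}$, and put
\[
f_0(S)=4T(x)T(y)+2\sum_i16^i(x_i-y_i)^2,\qquad \tau(S)=T(x)+T(y).
\]
The only nonlinear terms of $f_0$ are the products $x_iy_j$. Their coefficients are non-negative, so $f_0$ is submodular. Writing $\delta_i=4^i(x_i-y_i)$, we get
\[
f_0-\tau^2=2\sum_i\delta_i^2-\Bigl(\sum_i\delta_i\Bigr)^2\ \ge\ \Bigl(2-\frac{16}{9}\Bigr)\max_i\delta_i^2 .
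\]
Hence $f_0=\tau^2$ if $x=y$, and by integrality $f_0\ge\tau^2+1$ otherwise. The function $\min_S f_0(S)-2\lambda\tau(S)$ therefore lies above $-\lambda^2$ and touches it at $2^k$ points. For example, when $k=2$ these points are $0,2,8,10$. We can hide a violation at any of them.

\begin{theorem}[Search along a parabola]\label{thm:parabola}
Given a submodular $f\ge0$ on $n$ elements, vectors $d,d'\in\Z^n$ and a number $\bar\lambda$, deciding whether $\lambda d+\lambda^2d'\in P(f)$ for all $\lambda\in[0,\bar\lambda]$ requires $\Omega(2^{n/2})$ value queries, even with randomization. The problem is coNP-hard when $f$ is an explicit quadratic function.
\end{theorem}

\begin{proof}
Let $\varphi\ge0$ be submodular on the $2k$ elements above. Add an element $e_0$, and define the submodular function $f$ by $f(S\cup\{e_0\})=\varphi(S)$ and $f(S)=\varphi(S)-\varphi(\emptyset)+C|S|$. Choose $d$ with $d(S\cup\{e_0\})=2\tau(S)$. Let $d'$ be $-1$ at $e_0$ and $0$ elsewhere, and let $\bar\lambda=4^k$. For all the functions $\varphi$ below, a common $C=2^{O(k)}$ makes the constraints without $e_0$ hold along the curve. The other constraints read $2\lambda\tau(S)-\lambda^2\le\varphi(S)$. So the curve stays in $P(f)$ if and only if $\varphi\ge\tau^2$.

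The function $\varphi=f_0-\frac1k\bigl||S|-k\bigr|$ satisfies $\varphi\ge\tau^2$. Its inequalities $\varphi(S+i)+\varphi(S+j)\ge\varphi(S)+\varphi(S+i+j)$ with $|S|=k-1$ have slack at least $2/k$. We may therefore lower its value by $1/k$ at any one set with $x=y\ne0$ and keep it submodular. This changes the answer, and detecting the change is an unstructured search among $2^k-1$ sets.

For hardness, take a graph with $k$ vertices and $M\ge1$ edges, and an integer $\kappa\ge0$. Let $c=\frac12\sum_{ij}(|x_i-y_j|+|x_j-y_i|)$, summed over the edges. Then $0\le c\le M$, the function $-c$ is quadratic and submodular, and $c$ is the size of the cut $x$ when $x=y$. Thus $\varphi=f_0+(\kappa-c)/M$ satisfies $\varphi\ge\tau^2$ exactly when no cut has more than $\kappa$ edges.
\end{proof}

This example depends on an algebraic identity and on the wide gaps between the values of $T$. The next two sections dispense with both.

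\section{Envelopes of guarded trees}\label{sec:trees}
We first isolate a class of measures for which two copies can be forced to agree.

\begin{definition}\label{def:tree}
A \emph{guarded tree} with parameters $m,b,K\ge1$ is a rooted ordered tree in which all leaves have depth $m$ and every node has at most $b$ children. Each node $I$ carries an interval $[\alpha_I,\beta_I]$ and a measure $\nu_I$ with integer masses.

For a leaf, $\nu_I$ is a single atom at $\alpha_I=\beta_I$. For a node of depth $i<m$, the intervals of the children are disjoint, ordered from left to right, and contained in $(\alpha_I,\beta_I)$. The measure $\nu_I$ is the sum of the children's measures and two \emph{guards}, which are atoms of mass $G_i$ at $\alpha_I$ and $\beta_I$.

Let $W_j$ be the largest total mass of a node of depth $j$. We require
\begin{align}
\beta_{J'}-\alpha_J&\le K(\alpha_{J'}-\beta_J) &&\text{for all siblings } J<J', \label{eq:sep}\\
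G_i&\ge 12mKb\sum_{j=i+2}^mW_j &&\text{for all } 0\le i<m. \label{eq:heavy}
\end{align}
The measure of the tree is the measure $\nu$ of its root.
\end{definition}

Fix a guarded tree and a depth $q\in\{0,\dots,m-1\}$. We will represent a function $g_q\ge g_\nu$ that is tight at $\lambda$ whenever the deepest node containing $\lambda$ has depth $q$. We write $c(I)$ for the number of children of $I$.

\paragraph{Slots.}
All nodes of depth $j\le q$ share one set $E_j$ of \emph{slots}, and each slot $e$ has a mass $w(e)$. There is a slot $(k,r)$ of mass $2^r$ for each $k\in[b]$ and each integer $0\le r\le\log_2W_{j+1}$. If $j<q$, there are also slots $\gamma_1,\dots,\gamma_b$ of mass $G_{j+1}$. Thus $w(E_j)\le3bW_{j+1}$, and \eqref{eq:heavy} gives
\begin{equation}\label{eq:light}
\sum_{j>i}w(E_j)\le\frac{G_i}{4mK}\qquad(0\le i\le q).
\end{equation}

A node $I$ of depth $j$, with children $J_1<\dots<J_{c(I)}$, \emph{fills} some slots $e\in E_j$ with measures $\pi(e,I)$ of mass $w(e)$. To \emph{store a measure in row $k$} means to cut it into parts with integer atoms, one part of mass $2^r$ for each term in the binary expansion of its total mass, and to fill the slots $(k,r)$ with these parts.
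\begin{itemize}
\item If $j<q$, then $I$ fills $\gamma_k$ with the left guard of $J_k$ for each $k\le c(I)$. It stores the rest of $\nu_{J_k}$ in row $k$ for each $k<c(I)$.
\item If $j=q$, then $I$ stores $\nu_{J_k}$ in row $k$ for each $k\le c(I)$.
\end{itemize}
Delete from $E_0$ the slots that the root does not fill. If another node $I$ does not fill $e$, it \emph{borrows}: we set $\pi(e,I)=\pi(e,I')$, where $I'$ is the first later sibling that fills $e$. If there is no such sibling, $\pi(e,I)$ is an atom of mass $w(e)$ at the right guard of the parent of $I$.

Let $\theta(e,I)$ be the barycenter of $\pi(e,I)$. For $e\in E_j$ with $j\ge1$,
\begin{equation}\label{eq:mono}
\alpha_I\le\theta(e,I)\le\beta_{\mathrm{parent}(I)},\quad\text{and $\theta(e,\cdot)$ is nondecreasing from left to right at depth $j$.}
\end{equation}
The bounds are immediate, and they give monotonicity between nodes with different parents. For consecutive siblings $I<I'$, either $I$ fills $e$ and $\theta(e,I)\le\beta_I<\alpha_{I'}$, or $\pi(e,I)=\pi(e,I')$.

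\paragraph{Selections.}
For $j<q$, call $X_j\subseteq E_j$ \emph{admissible} if, for some \emph{pointer} $p\ge1$, its $\gamma$-slots are exactly $\gamma_1,\dots,\gamma_p$ and its other slots lie in rows $k<p$. Every subset of $E_q$ is admissible. The admissible sets at each level form a ring family.

A \emph{selection} $X=(X_0,\dots,X_q)$ is a tuple of admissible sets. Its \emph{path} $I_0,\dots,I_q$ starts at the root, and $I_{j+1}$ is child number $\min(p_j,c(I_j))$ of $I_j$, where $p_j$ is the pointer of $X_j$. Let $\pi_X$ be the left guard of the root plus $\sum_j\sum_{e\in X_j}\pi(e,I_j)$. The cost of $X$ is
\begin{equation}\label{eq:H}
H_\lambda(X)\coloneqq\int(t-\lambda)\,d\pi_X=G_0(\alpha_{I_0}-\lambda)+\sum_{j=0}^q\sum_{e\in X_j}w(e)\bigl(\theta(e,I_j)-\lambda\bigr).
\end{equation}

\begin{lemma}\label{lem:selection}
\begin{enumerate}
\item[(a)] For every selection $X$, we have $\pi_X\le\nu$. For each node on the path of $X$, the measure $\pi_X$ contains its whole left guard and at most half of its right guard.
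\item[(b)] Suppose that $\lambda$ is not an atom of $\nu$, and that the deepest node whose interval contains $\lambda$ has depth $q$. Then $H_\lambda(X)=g_\nu(\lambda)$ for some selection $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The slots of $X_j$ are of three kinds.
\begin{itemize}
\item Slots filled by $I_j$. For $j<q$, they take the left guard of $I_{j+1}$ and disjoint parts of the earlier siblings of $I_{j+1}$. Indeed, their rows satisfy both $k<p_j$ and $k<c(I_j)$. For $j=q$, they take disjoint parts of the children of $I_q$.
\item Slots borrowed from siblings. They take disjoint parts of the later siblings of $I_j$.
\item The remaining slots. They take mass at most $w(E_j)\le G_{j-1}/2$ from the right guard of $I_{j-1}$, by \eqref{eq:light}.
\end{itemize}
Over all levels and kinds, these sources are disjoint parts of $\nu$, and none is the left guard of the root. This proves (a).

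(b) Let the pointers lead to that node. At each level $j<q$, take all slots filled by $I_j$ in the rows before the pointer. At level $q$, take the filled slots of the children that lie to the left of $\lambda$. Then $\pi_X$ is the restriction of $\nu$ to $(-\infty,\lambda)$, and its excess is zero.
\end{proof}

\paragraph{Two copies.}
The cost $H_\lambda$ need not be submodular. We pass to pairs $(U,V)$ of selections. Identify such a pair with the set $S$ consisting of $U$ in one copy of the slots and the \emph{complement} of $V$ in a second copy. These sets form a ring family. Let $u_l$ and $v_l$ be the pointers of $U_l$ and $V_l$.

Let $A$ be a node of depth $j\le q$, with ancestors $A^0,\dots,A^j=A$, where $A^{l+1}$ is child number $k_l$ of $A^l$. Define
\[
R_A(U,V)=\prod_{l<j}\ind{\min(v_l,c(A^l))\le k_l\le u_l},\qquad
\chi_A(U,V)=\sum_{l<j}R_{A^l}(U,V)\,\ind{v_l<k_l}.
\]
If $U$ and $V$ have the same path, then $R_A$ indicates that $A$ is on this path, and $\chi_A$ indicates that the path passes to the left of $A$.

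List the nodes of depth $j$ as $A_1<\dots<A_N$. For $e\in E_j$, put
\[
\tilde\theta_e(U,V)=\theta(e,A_N)-\sum_{a=2}^N\bigl(\theta(e,A_a)-\theta(e,A_{a-1})\bigr)\,\chi_{A_a}(U,V).
\]
If $\chi_{A_a}=\ind{I<A_a}$ for all $a$, for some node $I$ of depth $j$, then the sum telescopes and $\tilde\theta_e=\theta(e,I)$. In analogy with \eqref{eq:H}, define
\begin{align*}
h_\lambda(U,V)&=G_0(\alpha_{I_0}-\lambda)+\sum_{j=0}^q\sum_{e\in U_j}w(e)\bigl(\tilde\theta_e(U,V)-\lambda\bigr),\\
\Phi_\lambda(U,V)&=\tfrac12\bigl(h_\lambda(U,V)+h_\lambda(V,U)\bigr).
\end{align*}

\begin{lemma}\label{lem:submodular}
We have $\Phi_\lambda=f(S)-\lambda(d_\emptyset+d(S))$, where $f$ is submodular and $d_\emptyset,d$ are half-integral.
\end{lemma}

\begin{proof}
The coefficient of $-\lambda$ is $G_0+\frac12(w(U)+w(V))$, which has the required form. At level $l$, the condition $k\le u_l$ says that $\gamma_k\in U_l$, and $v_l<k$ says that $\gamma_k\notin V_l$. The condition $\min(v_l,c)\le k$ always holds if $k=c$, and says that $\gamma_{k+1}\notin V_l$ if $k<c$.

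By \eqref{eq:mono}, $h_0(U,V)$ is therefore a modular function minus a non-negative combination of products of indicators $\ind{e\in S}$. Exchanging $U$ and $V$ turns these into products of indicators $\ind{e\notin S}$. Both halves of $\Phi_0$ are thus submodular.
\end{proof}

The next lemma is the main step. It shows that nothing is gained by letting the copies disagree.

\begin{lemma}\label{lem:agree}
For all selections $U,V$ and all $\lambda$, we have $\Phi_\lambda(U,V)\ge g_\nu(\lambda)$. Moreover, $\Phi_\lambda(U,U)=H_\lambda(U)$.
\end{lemma}

\begin{proof}
If the two paths coincide, then $2\Phi_\lambda(U,V)=H_\lambda(U)+H_\lambda(V)$. Both claims then follow from \eqref{eq:excess} and Lemma \ref{lem:selection}(a).

Otherwise, let $i$ be the depth of the last common node, and let $J<J'$ be the two children through which the paths continue. Put $\Delta=\beta_{J'}-\alpha_J$. Exchange the tails of the selections:
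\[
X=(V_0,\dots,V_i,U_{i+1},\dots,U_q),\qquad Y=(U_0,\dots,U_i,V_{i+1},\dots,V_q).
\]
Down to depth $i+1$, the path of $X$ is that of $V$, and the path of $Y$ is that of $U$. We compare the term of $h_\lambda(U,V)$ for a slot $e\in U_j$ with the corresponding term of $H_\lambda(Y)$ if $j\le i$, or of $H_\lambda(X)$ if $j>i$.

\emph{Levels $j\le i+1$.} A node $A$ of depth at most $i$ has $R_A=1$ exactly when it is on the common path. So for $A$ of depth $j$, the value $\chi_A(U,V)$ indicates that the path of $V$ passes to the left of $A$. Hence $\tilde\theta_e(U,V)=\theta(e,I)$, where $I$ is the depth-$j$ node on the path of $V$. The two terms are equal.

\emph{Levels $j\ge i+2$.} Let $A_{a'},\dots,A_{a''}$ be the depth-$j$ nodes inside $[\alpha_J,\beta_{J'}]$. Any other depth-$j$ node $A_a$ branches off, at some level $l\le i$, to the same side of both paths. All its ancestors of depth greater than $l$ have $R=0$. Therefore $\chi_{A_a}=0$ for $a<a'$, and $\chi_{A_a}=1$ for $a>a''$.

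The node $A_{a'}$ is the leftmost depth-$j$ descendant of $J$. It has $k_l\le v_l$ at every level, so $\chi_{A_{a'}}=0$. For the remaining nodes we use $\chi_{A_a}\le m$. This gives
\[
\tilde\theta_e(U,V)\ \ge\ \theta(e,A_{a''})-m\bigl(\theta(e,A_{a''})-\theta(e,A_{a'})\bigr)\ \ge\ \theta(e,A_{a''})-m\Delta .
\]
The last step uses \eqref{eq:mono}; since $j\ge i+2$, the parent of $A_{a''}$ lies inside $J'$. The depth-$j$ node on the path of $X$ is among $A_{a'},\dots,A_{a''}$. So the term of $h_\lambda(U,V)$ is at least the term of $H_\lambda(X)$ minus $m\Delta\,w(e)$.

The same comparison applies to $h_\lambda(V,U)$, with $X$ and $Y$ exchanged. Summing and using \eqref{eq:light},
\begin{equation}\label{eq:loss}
2\Phi_\lambda(U,V)\ \ge\ H_\lambda(X)+H_\lambda(Y)-2m\Delta\sum_{j\ge i+2}w(E_j)\ \ge\ H_\lambda(X)+H_\lambda(Y)-\frac{G_{i+1}\Delta}{2K}.
\end{equation}

The guards pay for this loss. One of $X,Y$ passes through $J$, and so omits at least half of the right guard of $J$. The other passes through $J'$, and so takes the left guard of $J'$. By \eqref{eq:excess} and \eqref{eq:sep}, their excesses add up to at least
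\[
\frac{G_{i+1}}2\Bigl((\lambda-\beta_J)_++(\alpha_{J'}-\lambda)_+\Bigr)\ \ge\ \frac{G_{i+1}}2(\alpha_{J'}-\beta_J)\ \ge\ \frac{G_{i+1}\Delta}{2K}.
\]
Together with \eqref{eq:loss}, this gives $2\Phi_\lambda(U,V)\ge2g_\nu(\lambda)$.
\end{proof}

\begin{theorem}\label{thm:tree}
If $\nu$ is the measure of a guarded tree, then $g_\nu$ has a representation of size $O(m^2b\log(2W_0))$.
\end{theorem}

\begin{proof}
For each $q$, let $g_q(\lambda)=\min_{U,V}\Phi_\lambda(U,V)$. By Lemma \ref{lem:submodular}, this is a representation of size at most $2mb(2+\log_2W_0)$. By Lemma \ref{lem:agree}, $g_q\ge g_\nu$.

Take the minimum of $g_0,\dots,g_{m-1}$ and the two affine functions $0$ and $\int(t-\lambda)\,d\nu$. The affine functions are at least $g_\nu$, and one of them is tight when $\lambda$ is outside the root's interval. If $\lambda$ is inside this interval and is not an atom, some $g_q$ is tight, by Lemmas \ref{lem:selection}(b) and \ref{lem:agree}. By continuity, the minimum equals $g_\nu$ everywhere. Now apply Lemma \ref{lem:closure}(b).
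\end{proof}

\section{Envelopes of general concave functions}\label{sec:general}
A guarded tree needs wide gaps between subtrees, and heavy atoms to serve as guards. We obtain both from one lemma, applied first to the slopes and then to the breakpoints.

Call a finite set $A\subset\R$ \emph{$D$-gapped} if, for all $t<t'$ in $A$, the interval $[t,t']$ contains two consecutive points of $A$ at distance at least $(t'-t)/D$. Subsets of a $D$-gapped set are $D$-gapped. Throughout this section, $\ell\ge3$ is an integer and $D=3\ell^2$. The following is a one-dimensional form of the ball-growing argument from metric Ramsey theory \cite{blmn}.

\begin{lemma}\label{lem:gapped}
Every set of $N\le2^\ell$ reals has a $D$-gapped subset with at least $N/2$ points.
\end{lemma}

\begin{proof}
We find $N^{1-1/\ell}\ge N/2$ points by induction; the case $N\le 1$ is trivial. Rescale so that the extreme points are $0$ and $D$. After a reflection, at most $N/2$ points lie in $[0,D/2)$.

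Let $n_k$ count the points in $[0,k]$. Since $n_0=1$ and $n_{\ell^2}\le N/2<2^\ell$, some $k<\ell^2$ has $n_{k+1}\le2^{1/\ell}n_k$. Delete the points in $(k,k+1]$, and apply induction on each side. The union of the two subsets is $D$-gapped, and its size is at least
\[
n_k(N/2)^{-1/\ell}+(N-n_{k+1})N^{-1/\ell}\ \ge\ N^{1-1/\ell}.\qedhere
\]
\end{proof}

A \emph{run} of $A$ is a nonempty set of consecutive points of $A$. The next lemma is where the number of scales enters.

\begin{lemma}\label{lem:runs}
Let $A$ be $D$-gapped with $s(A)\le\sigma$, and let $N\ge1$. Then $A$ can be cut into at most $1+2D\sigma|A|/N$ runs of at most $N$ points each, so that the distance between any two runs is at least $1/D$ times the diameter of either.
\end{lemma}

\begin{proof}
As long as some run has more than $N$ points, cut it at its largest gap. A gap that bounds a run is then at least as large as every gap inside the run. This gives the distance bound.

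Each cut multiplies the diameter by at most $1-1/D$, so $2D$ successive cuts divide it by more than $4$. Fix $t\in A$. The distance from $t$ to the farthest point of its run lies between half the diameter and the diameter. This distance therefore at least halves after every $2D$ cuts of the run containing $t$. Hence $t$ belongs to at most $2D\sigma$ runs that get cut. Each such run has more than $N$ points, so there are at most $2D\sigma|A|/N$ cuts.
\end{proof}

Call a measure \emph{$K$-lumpy} if every interval of positive mass contains an atom with at least a $1/K$ fraction of that mass. In such a measure, light atoms can be guarded by small portions of heavier ones.

\begin{lemma}\label{lem:decompose}
Let $\sigma\ge1$ be an integer and $K=3D\sigma$. Let $\nu$ be a $K$-lumpy measure with integer masses and total mass less than $2^\ell$, whose atoms have at most $\sigma$ scales. Then $g_\nu$ has a representation of size $K^{O(1)}$.
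\end{lemma}

\begin{proof}
Put $B=K^8$ and $b=2KB$, and note that $K\ge\max(81,8\ell,2D+1)$. We write $\nu$ as a sum of single atoms and measures of guarded trees.

An atom has \emph{class} $r$ if its original mass lies in $[2^r,2^{r+1})$. We process the classes $r=0,\dots,\ell-1$ in increasing order, in rounds. A round removes the entire remaining mass of at least a quarter of the remaining atoms of class $r$. It also takes at most a $1/K$ fraction of the original mass of each atom of a higher class. Since $(3/4)^{3\ell}2^\ell<1$, there are at most $3\ell^2<K$ rounds in all. So every atom still has positive mass when its class is reached.

\emph{One round.} By Lemma \ref{lem:gapped}, choose a $D$-gapped set $A$ containing at least half of the remaining atoms of class $r$. Let $m\le\ell$ satisfy $B^m\le|A|<B^{m+1}$. If $m=0$, make each atom of $A$ a separate summand.

Otherwise, use Lemma \ref{lem:runs} to cut $A$ into runs of at most $B^m$ points, and give these runs \emph{height} $m$. Process a run $I$ of height $j\ge1$ as follows.
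\begin{enumerate}
\item If $I$ has at most $2B^j/K^2$ points, set all of them aside and stop. Otherwise, set aside its first $B^j/K^2$ points and its last $B^j/K^2$ points.
\item Let $\alpha_I$ be a heaviest atom of the original measure $\nu$ in the convex hull of the first group. Choose $\beta_I$ likewise for the last group. Take a guard of mass $2^rB^j/K^4$, an integer, from each.
\item Use Lemma \ref{lem:runs} to cut the remaining points of $I$ into runs of at most $B^{j-1}$ points. These are the children of $I$, and they have height $j-1$.
\end{enumerate}
Runs of height $0$ are leaves, and they receive the whole remaining mass of their atom. Finally, delete all nodes with no leaf below them, and return their guards. Points that were set aside wait for later rounds. We obtain at most $1+KB\le b$ trees, and each node has at most $b$ children.

\emph{The guards are available.} By lumpiness, the atoms $\alpha_I$ and $\beta_I$ have original mass at least $2^rB^j/K^3\ge2^{r+1}$. So they belong to a higher class, and a guard is at most a $1/K$ fraction of its atom. The convex hulls used in step 2 are pairwise disjoint, so no atom supplies two guards in one round.

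\emph{Most points become leaves.} Suppose that some runs of height $j$ contain at most $M$ points in total, and that there are at most $2KM/B^j$ of them. By Lemma \ref{lem:runs}, the number of their children is at most
\begin{equation}\label{eq:count}
2KM/B^j+KM/B^{j-1}\ \le\ 2KM/B^{j-1}.
\end{equation}
At height $m$ the hypothesis holds with $M=|A|$. Hence there are at most $2K|A|/B^j$ runs of each height $j$. Each sets aside at most $2B^j/K^2$ points, for a total of at most $4m|A|/K\le|A|/2$. So at least a quarter of the remaining atoms of class $r$ become leaves.

\emph{The trees are guarded.} The interval of a node lies in the convex hull of its run. Condition \eqref{eq:sep} thus follows from Lemma \ref{lem:runs} and $2D+1\le K$.

By \eqref{eq:count} with $M=B^j$, a node of height $j$ has at most $2KB^{j-j'}$ descendants of height $j'$. Counting leaves and guards, its total mass is at most
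\[
2^{r+1}B^j+4m\,2^rB^j/K^3\ \le\ 3\cdot2^rB^j .
\]
For a node of height $j$, the right side of \eqref{eq:heavy} is therefore at most
\[
12mK\cdot2KB\cdot6\cdot2^rB^{j-2}\ \le\ 18K^3\,2^rB^{j-1}\ \le\ 2^rB^j/K^4,
\]
which is the mass of its guards.

Altogether there are at most $Db$ summands. By Theorem \ref{thm:tree}, each has a representation of size $O(\ell^3b)$. Lemma \ref{lem:closure}(a) completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[Universality]\label{thm:main}
Let $g$ be a concave piecewise linear function whose slopes are integers of absolute value at most $2^L$, where $L\ge1$ is an integer.
\begin{enumerate}
\item[(a)] If $g$ is defined on $\R$, then it has a representation of size $(L+s(g))^{O(1)}$.
\item[(b)] If $g\le0$ is defined on a compact interval, then
\[
\Omega\bigl(\sqrt{s(g)/L}\bigr)\le n(g)\le(L+s(g))^{O(1)}.
\]
The upper bound is attained with a half-integral direction $d$.
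\item[(c)] If the intercepts of $g$ are also integers of absolute value at most $2^L$, then both upper bounds are $L^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\ell=L+2$. Repeated use of Lemma \ref{lem:gapped} partitions the slopes of $g$ into at most $\ell+1$ sets, each $D$-gapped. For such a set $A$, let $g^A$ be the minimum of the affine pieces of $g$ with slopes in $A$. Then $g=\min_Ag^A$.

Each $g^A$ is an affine function plus some $g_\nu$, where the masses of $\nu$ are the differences between consecutive members of $A$. These masses are integers with sum at most $2^{L+1}$. Since $A$ is $D$-gapped, $\nu$ is $D$-lumpy.

It remains to bound $s(g^A)$. The breakpoints of $g^A$ are the mass-weighted barycenters of disjoint runs of breakpoints of $g$. Let $t<t'$ be the barycenters of two such runs $C<C'$. All masses are at least $1$ and their sum is at most $2^{L+1}$, so
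\[
2^{-L-1}(\max C'-\min C)\ \le\ t'-t\ \le\ \max C'-\min C .
\]
Thus each scale seen from $\min C$ accounts for at most $\ell$ scales seen from $t$ to its right. The left side is symmetric, so $s(g^A)\le2\ell\,s(g)$. Now apply Lemma \ref{lem:decompose} to each $g^A$, followed by Lemma \ref{lem:closure}(b).

(b) For the upper bound, extend $g$ linearly to $\R$, and apply (a) and Lemma \ref{lem:closure}(c). The operations in Lemma \ref{lem:closure} preserve the half-integrality from Lemma \ref{lem:submodular}.

For the lower bound we use the following result of \cite{ggj}. If $\varphi$ is submodular on $n$ elements with minimum value $0$, and sets $S_1,\dots,S_p$ satisfy $\varphi(S_1)>0$ and $\varphi(S_{i+1})\ge4\varphi(S_i)$, then $p=O(n^2)$.

Suppose that \eqref{eq:envelope} holds. Let $\lambda_0$ be a breakpoint attaining $s(g)$, and put $\varphi(S)=f(S)-\lambda_0d(S)-g(\lambda_0)$. For another breakpoint $t$, let $S_t$ be a set that defines the piece of $g$ just beyond $t$, as seen from $\lambda_0$. Then $\varphi(S_t)$ is the mass-weighted sum of the distances from $\lambda_0$ to the breakpoints between $\lambda_0$ and $t$, including $t$. Hence
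\[
|t-\lambda_0|\ \le\ \varphi(S_t)\ \le\ 2^{L+1}|t-\lambda_0| .
\]
Choosing one breakpoint from every $(L+4)$-th scale gives values that grow by a factor of at least $4$. Therefore $s(g)/(L+4)=O(n^2)$.

(c) The breakpoints are fractions whose numerators and denominators have absolute value at most $2^{L+1}$. Their distances lie in $[2^{-2L-2},2^{L+2}]$, so $s(g)\le3L+5$.
\end{proof}

Some assumption on the slopes is necessary, since $N$ slopes that are linearly independent over $\mathbb Q$ require $N$ elements. In (c), the function $g$ can have $2^{\Omega(L)}$ pieces, so $\Omega(L)$ elements can be necessary. The exponent in our upper bound is large, and we do not know its true value.

\section{Applying universality to sections of $P(f)$}\label{sec:sections}
The edges of a polygon with integer vertices need not have integer slopes, so Theorem \ref{thm:main} does not apply to its boundary directly. We write each monotone part of the boundary as a level set of a sum of two univariate functions.

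\begin{theorem}[Plane sections]\label{thm:polygon}
Let $Q$ be a convex polygon with vertices in $\Z^2\cap[-2^L,2^L]^2$. There are a submodular function $f$ on $n=L^{O(1)}$ elements and vectors $d,d'\in\Z^n$ such that
\[
Q=\{(\lambda,\mu):\lambda d+\mu d'\in P(f)\}.
\]
\end{theorem}

\begin{proof}
Consider the edges whose outer normals lie in the open positive quadrant, ordered from left to right. Edge $j$ has a normal $(a_j,b_j)$ with integer entries in $[1,2^{L+1}]$. The ratios $a_j/(a_j+b_j)$ increase in steps of at least $2^{-2L-4}$.

Put $T=2^{3L+6}$ and $\kappa_j=\lfloor T/(a_j+b_j)\rfloor$. Rounding down changes $Ta_j/(a_j+b_j)$ and $Tb_j/(a_j+b_j)$ by less than $2^{L+1}$. So $\kappa_ja_j$ increases with $j$, and $\kappa_jb_j$ decreases.

Let $\psi_1(\lambda)$ have slope $\kappa_ja_j$ on the horizontal range of edge $j$. Let $\psi_2(\mu)$ have slope $\kappa_jb_j$ on its vertical range. Extend both linearly, and normalize both to vanish at the first vertex. Since $\mu$ decreases along the chain of edges, both functions are convex and strictly increasing. Their sum vanishes on the chain, with its first and last edges prolonged to rays. Hence $\{-\psi_1(\lambda)-\psi_2(\mu)\ge0\}$ is the intersection of the half-planes of these edges.

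The functions $-\psi_1$ and $-\psi_2$ have $O(L)$-bit integer slopes and integer breakpoints with $O(L)$ scales. By Theorem \ref{thm:main}(a), they have representations of size $L^{O(1)}$. Treat the other three quadrants in the same way, and use one affine function for each axis-parallel edge. By Lemma \ref{lem:closure}(a,b), $Q=\{g\ge0\}$ for some $g:\R^2\to\R$ with a representation of size $L^{O(1)}$.

Apply Lemma \ref{lem:closure}(c) on a bounded neighborhood of $Q$. The resulting section is convex and agrees with $Q$ on this neighborhood, so it equals $Q$. Doubling $f,d,d'$ makes $d$ and $d'$ integral.
\end{proof}

Universality stops at two dimensions. In three dimensions, a whole polygon can appear in the tangent cone at a single point, and the tangent cones of $P(f)$ have few generators.

\begin{theorem}[Three-dimensional sections]\label{thm:three}
For all large $L$, there is a polytope with vertices in $\Z^3\cap[0,2^L]^3$ with the following property. If it equals $\{\lambda\in\R^3:x_0+A\lambda\in P(f)\}$ for some $x_0\in\R^n$, $A\in\R^{n\times3}$ and submodular $f$, then $n=\Omega(2^{L/8}/L^{1/4})$.
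\end{theorem}

\begin{proof}
By \cite[Theorem 8]{frt}, there is a convex $N$-gon $Q$ with vertices in $[2N]\times[4N^2]$ for which every extended formulation has $\Omega(\sqrt{N/\log N})$ inequalities. Take $N=\lfloor2^{L/2-1}\rfloor$, and consider the pyramid with apex $0$ and base $Q\times\{1\}$.

Suppose that the pyramid is a section as stated. The sets that are tight at $x_0$ form a ring family $\mathcal D$. The cone of the pyramid at its apex is $\{\lambda:A\lambda\in C^\circ\}$, where $C^\circ$ is the polar of the cone $C$ generated by the indicator vectors of $\mathcal D$.

The cone $C$ is described by at most $n(n+1)$ inequalities:
\begin{itemize}
\item $x_i\ge0$ for all $i$;
\item $x_i\le0$ if no tight set contains $i$;
\item $x_i\le x_j$ if every tight set containing $i$ also contains $j$.
\end{itemize}
Indeed, each positive level set of a vector satisfying them is a union of tight sets, and so is tight. Thus $C^\circ$ has at most $n(n+1)$ generators. Writing $A(\lambda_1,\lambda_2,1)^\top$ as a non-negative combination of these generators gives an extended formulation of $Q$ with at most $n(n+1)$ inequalities. Therefore $n^2=\Omega(\sqrt{N/\log N})$.
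\end{proof}

\end{document}
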